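# Critical Growth Rates for Model-Free Adaptive Control and the Value of Resetting the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the nonlinearity of a discrete-time plant may grow if it is to be stabilized without a model. The plant equations are unknown and may change at every step, and the input disturbances are bounded. The norm of the next state is assumed to be a Lipschitz, strictly quasiconvex function of the input. Its minimizer contracts the state and equals a known envelope $F(x)$ times a network with $p$ unknown weights. The controller may reset the plant $r$ times per step. For one input, $r\ge1$, a nonredundant network and $F(x)=|x|\exp(a\sqrt{\log|x|})$, a deterministic controller can stabilize all such plants if and only if $a^2<8(\log f_{r+2})/p$, where $f_j$ is the $j$th Fibonacci number. For $m>r$ inputs and a network whose range has interior, the critical envelope for deterministic controllers drops to $|x|(\log|x|)^{1/(m-r)}$. They therefore need exactly $m$ resets to get beyond powers of the logarithm. When the runs at one time share their disturbance, randomized controllers need exactly $\min(m,2)$.

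*Key words and phrases:* Capability of feedback, direct adaptive control, Fibonacci search, neural networks, simultaneous perturbation.

## 1. Introduction

### 1.1. Scope of paper

Spall and Cristion (1994) proposed training a neural network controller from measured losses alone. Their plant may vary with time, as long as the losses point toward a common weight vector. Each iteration uses two randomly perturbed runs and a nominal run, with or without resetting the state between them. Their convergence theorem assumes bounded loss moments, and on their unstable example they report that the method worked poorly without resets.

This raises three questions. Which unstable plants can be controlled from such information? What does a reset buy? What does randomness buy? We answer them for a class of plants with bounded disturbances and Lipschitz, strictly quasiconvex losses (conditions C.0–C.2 below).

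The table shows the critical growth of the ideal control law, divided by $|x|$, for $m$ inputs and $r$ resets per step. The impossibility statements assume that the range of the network has interior.

| Controller | Resets | Critical growth factor |
|---|---|---|
| Deterministic | $r<m$ | $(\log\lvert x\rvert)^{1/(m-r)}$ |
| Deterministic | $r\ge m$ | $\exp(\Theta(\sqrt{\log\lvert x\rvert}))$ |
| Randomized | $r=0$ | $(\log\lvert x\rvert)^{1/m}$ |
| Randomized | $r=1<m$ | a power of $\log\lvert x\rvert$ between $1/(m-1)$ and $16$ |
| Randomized, disturbance shared by the runs of a step | $r\ge2$ | $\exp(\Theta(\sqrt{\log\lvert x\rvert}))$ |

For $m=1$ and a nonredundant network, Theorem 1 gives the exact constant in the second row. The last three rows show that three runs per step, the number Spall and Cristion used, is the fewest that reaches the larger scale in every dimension.

### 1.2. Adaptive control and the limits of feedback

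The closest earlier results concern the maximum capability of feedback. For $x_{k+1}=\theta f(x_k)+u_k+w_k$ with $f$ growing like $|x|^\beta$, stabilization is possible exactly when $\beta<4$. This is due to Guo (1997), and to Li and Xie (2006) for bounded noise. An unknown constant input gain lowers the exponent to 3 (Li and Guo (2010)). Z. Liu (2026a, b) treats unknown exponents and gives a polynomial criterion for an unknown gain. For an unknown Lipschitz $f$, the critical Lipschitz constant is $3/2+\sqrt2$ (Xie and Guo (2000)).

All of these concern one fixed plant whose input enters linearly. Here only the control law is parametrized, and the critical rates turn out to lie strictly between linear growth and every higher power. The reason is that a step yields a bounded amount of information about the weights, however large the state becomes. There is a resemblance to data-rate theorems (Nair and Evans (2004)), although no communication constraint is imposed.

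Discarding controllers that the data contradict is the idea behind unfalsified control (Safonov and Tsao (1997)). Ho, Le, Doyle and Yue (2021) use mistake bounds in a model-based setting.

### 1.3. The search problem

At each step the controller faces a new unimodal function, which it can evaluate $r+1$ times. For one fixed function on a line, the optimal method is the Fibonacci search of Kiefer (1953). We must carry its efficiency across changing network inputs, and at all levels of accuracy at once. Our device for this builds on the multiscale potentials and density updates of contextual search (A. Liu, Paes Leme and Schneider (2021); Paes Leme, Podimata and Schneider (2022)), where the sign of the error is observed.

In several dimensions we eliminate cones, as Nemirovsky and Yudin (1983) do for a fixed function. Regret bounds for changing losses, such as that of Bakhtiari, Jamieson, Lattimore and Ratliff (2026), require convexity, which a saturating actuator destroys.

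Section 2 reviews two tools. Section 3 gives the model and compares learning with growth. Section 4 treats one input, and Section 5 treats several inputs and randomization. Section 6 concludes. Throughout, $C$ and $c_0$ are positive constants that may change from line to line.

## 2. Background Material: Fibonacci Search and Equipartitions

### 2.1. Fibonacci search

Let $f_1=f_2=1$ and $f_{j+2}=f_{j+1}+f_j$, and put $\Phi=f_{r+2}$. For $r\ge1$, consider points $-\infty=t_0<t_1<\dots<t_\Phi=\infty$. With $r$ measurements one can find a measured point $t_j$ whose finite neighbors have been measured and have no smaller value.

To do so, keep an index interval of length $f_i$, split by the best point so far into lengths $f_{i-1}$ and $f_{i-2}$. The first measurement sets this up with $i=r+2$. Measuring the mirror image of the best point lowers $i$ by one. The search ends at $i=3$.

### 2.2. Equipartitions

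We use the theorem of Yao and Yao (1985), in the form given by Lehec (2009):

*For an absolutely continuous probability $\nu$ on $R^q$, there are $2^q$ simplicial cones of equal mass, with a common apex $o$, that tile $R^q$. Every closed half-space containing $o$ contains one of them.*

Suppose $\nu$ lives on $D=[-2,2]^q$, so that $o\in D$. Apply the theorem again within each piece, to depth $t$. This tiles $D$ by $M=2^{qt}$ polytopes of mass $1/M$, which we call *cells*. Each cell has at most $V=(q(t+2))^q$ vertices. Any hyperplane meets the interiors of at most a fraction $\eta=(1-2^{-q})^t$ of the cells. Note that $\eta V^q\to0$ as $t\to\infty$.

The $i$th *corner* of a simplex is the set of points whose barycentric coordinates, other than the $i$th, are nonpositive. The next lemma is a version of the selection theorem of Pach (1998). Corners appear in Karasev et al. (2015), and a proof by partitions in Fox et al. (2012).

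**Lemma 1.** *Let $\nu$ be a mixture of uniform laws on balls of radius $\tau$ in $D$. Some simplex in $D$ contains a ball of radius $c_0\tau$ and has mass at least $c_0$ in each corner, where $c_0$ depends only on $q$.*

**Proof.** If we take one point from each of the $2^q$ cones, their convex hull contains $o$. Let $Y_0,\dots,Y_q$ be independent draws from $\nu$. By Carathéodory's theorem and symmetry, $o$ is interior to their hull with probability at least a constant depending on $q$. Let $Q_i$ be the cell of $Y_i$.

For each $j$, consider $\det(Y_i-o:i\ne j)$. Replace its arguments, one at a time, by vertices of their cells. At each replacement the determinant is one of at most $V^q$ affine functions of that argument, and these functions are independent of that argument's cell. So, except with probability $q(q+1)V^q\eta$, none of them changes sign on the cell. Fix $t$ large enough that this event and the preceding one can occur together, and take such an outcome.

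Each determinant then has one weak sign on $\prod_{i\ne j}Q_i$. Being multi-affine and not identically zero, it does not vanish on the product of the interiors. Hence $o$ is outside the convex hull of $\bigcup_{i\ne j}\operatorname{int}Q_i$. Choose a unit vector $n_j$ with $n_j\cdot(y-o)<0$ on that union.

Write $\sum_i b_i(Y_i-o)=0$ with all $b_i>0$. The matrix with $(j,i)$ entry $-b_i\,n_j\cdot(Y_i-o)$ has zero row sums and positive off-diagonal entries. It generates an irreducible Markov chain, so its left null space is spanned by a positive vector. Thus the $n_j$ satisfy exactly one linear relation, and its coefficients are positive.

It follows that $\{y:n_j\cdot(y-o)\ge-s\text{ for all }j\}$ is a simplex containing a ball of radius $s$. Its $i$th corner contains $Q_i$ apart from $q$ slabs of width $s$, and each slab has mass at most $Cs/\tau$. Take $s$ to be a small multiple of $\tau$.

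Finally, each vertex is a convex combination of the other vertices and a point of $D$ in its corner. So no vertex outside $D$ is extreme in the hull of $D$ and the simplex, and the simplex lies in $D$. ∎

## 3. Overview of the Control Problem

### 3.1. The model and the conditions

The state, or tracking error, $x_k\in R^d$ obeys

$$x_{k+1}=\phi_k(x_k,u_k+w_k),\qquad u_k\in R^m,\quad k\ge0. \tag{3.1}$$

At time $k$ the controller sees $x_k$ and a network input $z_k=z_k(x_k)$, which may include exogenous signals such as a target. It then makes up to $r$ *trial runs*. In each it chooses $u$, observes $\phi_k(x_k,u+w)$ for some disturbance $w$, and resets the state to $x_k$. Last it makes the *nominal run* (3.1). Every choice may depend on all earlier observations.

Put $\langle x\rangle=\max(|x|,3)$ and $F(x)=\langle x\rangle g(\langle x\rangle)$. We mainly consider two envelopes:

$$g(X)=(\log X)^\alpha,\quad \alpha>0, \tag{3.2}$$

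$$g(X)=\exp(a\sqrt{\log X}),\quad a>0. \tag{3.3}$$

The controller knows $F$, a network $N(\theta,z)$ with weights in a bounded set $\Theta\subset R^p$, and constants $\rho\in[0,1)$, $b\ge0$ and $W>0$. The conditions are:

**C.0.** $|N|\le1$, and $N$ is Lipschitz in $\theta$ uniformly in $z$. Every disturbance has norm at most $W$.

**C.1.** There is a $\theta^*\in\Theta$ such that, for all $k$ and $x$, the loss $u\mapsto|\phi_k(x,u)|$ is strictly quasiconvex and is minimized at $F(x)N(\theta^*,z_k(x))$.

**C.2.** This loss is 1-Lipschitz in $u$, and its minimum is at most $\rho|x|+b$.

Strict quasiconvexity means that the value inside a segment is less than the larger endpoint value. C.1 plays the part of Spall and Cristion's assumption that all loss gradients point away from one weight vector. It admits any injective input matrix and, for $m=1$, any strictly monotone actuator characteristic. These may change, even in sign, at every step. C.2 bounds the input gain and says that the ideal law would stabilize the plant.

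A *plant* is a choice of all the $\phi_k$, $z_k(\cdot)$ and disturbances satisfying C.0–C.2. A controller *stabilizes* if $\sup_k|x_k|<\infty$ for every plant and every $x_0$. For a randomized controller, this must hold almost surely for each fixed plant.

The impossibility results need one of the following richness conditions.

**R.1.** $m=1$, and for some inputs $z^1,\dots,z^p$ the image of $\theta\mapsto(N(\theta,z^1),\dots,N(\theta,z^p))$ has interior.

**R.2.** For some $z$, the set $N(\Theta,z)$ has interior in $R^m$.

R.1 says that no weight is redundant. For a continuously differentiable network, it holds if at some interior $\theta$ the $p$ partial derivatives are linearly independent functions of $z$.

We work in normalized inputs $v=u/F_k$, where $F_k=F(x_k)$. The normalized loss $\ell_k(v)=|\phi_k(x_k,F_kv)|/F_k$ is 1-Lipschitz, with minimizer $y_k^*=N(\theta^*,z_k)$. Disturbances move $v$ by at most $\omega=W/F_k$.

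By C.0, for each $\tau\le1$ there is a *$\tau$-net* of at most $C\tau^{-p}$ candidate weight vectors. One of them is *accurate*: its prediction $N(\theta,z)$ is always within $\tau$ of $N(\theta^*,z)$.

The counterexamples in Theorems 1–3 have no disturbances and take the form

$$\phi_k(x,u)=F(x)\,\ell_k(u/F(x))\,e_1, \tag{3.4}$$

where $e_1$ is a unit vector and $\ell_k\ge0$ is 1-Lipschitz, strictly quasiconvex and zero at $y_k^*$. Such plants satisfy C.0–C.2 for all $\rho$, $b$ and $W$.

### 3.2. Learning against growth

**Lemma 2.** *Let $c>0$ and $b'\ge0$.*

*(i) Under (3.3), suppose $|x_{k+1}|\le\rho|x_k|+b'+\delta_kF_k$ with $\delta_k\ge0$. Suppose that, for every $i\ge1$, fewer than $i$ of the $\delta_k$ exceed $Ce^{-ci}$. If $a^2<8c$, then $\limsup|x_k|\le b'/(1-\rho)$.*

*(ii) Under (3.3), suppose $|x_{k+1}|\ge c_0(k+2)^{-2}e^{-ck}F_k$. If $a^2\ge8c$ and $|x_0|$ is large enough, then $|x_k|\to\infty$.*

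*(iii) Under (3.2), suppose $|x_{k+1}|\ge c_0(k+s)^{-\alpha'}F_k$ with $\alpha'<\alpha$. If $s$ is large enough and $|x_0|\ge e^s$, then $|x_k|\to\infty$.*

**Proof.** (i) Let $X_0=\max(\langle x_0\rangle,2b'/(1-\rho))$, and let $X_1<X_2<\cdots$ be the record values of $|x_k|$ above it. If $X_{i+1}$ is reached at time $k+1$, then
$$X_{i+1}\le2(1-\rho)^{-1}\delta_kX_ig(X_i).$$
Any $n$ of the $\delta_k$ have product at most $C^ne^{-cn^2/2}$. So $\lambda_n=\log X_n$ satisfies

$$\lambda_n\le\lambda_0+\sum_{i<n}\log g(X_i)-cn^2/2+Cn. \tag{3.5}$$

Suppose there are infinitely many records. Since $\lambda_{n+1}\le\lambda_n+a\sqrt{\lambda_n}+C$, the number $\beta=\limsup\lambda_n/n^2$ is finite. Then (3.5) gives $2\beta-a\sqrt\beta+c\le0$, which is impossible when $a^2<8c$. So the state is bounded, and $\delta_k\to0$ gives the conclusion.

(ii) It suffices to take $a^2=8c$. Put $n=k+s$ and $\mu_k=cn^2/2+n^{3/2}$. Then
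$$a\sqrt{\mu_k}=2cn+2\sqrt n+O(1),\qquad \mu_{k+1}-\mu_k=cn+\tfrac32\sqrt n+O(1).$$
For large $s$, therefore, $\mu_k+a\sqrt{\mu_k}-ck-2\log(k+2)+\log c_0\ge\mu_{k+1}$ for all $k$. If $\log|x_0|\ge\mu_0$, induction gives $\log|x_k|\ge\mu_k$.

(iii) If $c_0s^{\alpha-\alpha'}\ge e$, induction gives $\log|x_k|\ge k+s$. ∎

## 4. Weight Estimation by Fibonacci Search at All Scales

In this section $m=1$ and $r\ge1$. Subsection 4.1 describes a controller, and Subsection 4.2 shows that no deterministic controller tolerates a larger $a$.

### 4.1. Overview of the algorithm

Pool the $2^{-j}$-nets for all $j\ge1$. A candidate $i$ from net $j$ has accuracy $\epsilon_i=2^{-j}$. Each candidate carries a score $\pi_i$. Initially a total of $1/(j(j+1))$ is spread evenly over net $j$, and we will maintain $\sum\pi_i\le1$.

Let $\psi$ be the piecewise linear function through $(-2,0)$, $(-1,1)$, $(2,1)$ and $(3,\Phi)$, extended by constants. At time $k$, let $y_i$ be the prediction of candidate $i$. For an interval $J=[s,t]$ put

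$$\psi_i(J)=\psi\!\left(\frac{\min(y_i-s,\;t-y_i)}{\epsilon_i+4\omega}\right),\qquad\Gamma(J)=\sum_i\pi_i\psi_i(J).$$

Over any partition of the line into $\Phi$ intervals,

$$\sum_J\psi_i(J)\le\Phi. \tag{4.1}$$

Indeed, either every term is at most 1, or one argument of $\psi$ exceeds 2 and all other terms vanish.

**Step 1.** Set $t_0=-\infty$ and $t_\Phi=\infty$. For $j=1,\dots,\Phi-1$, let $t_j$ be the largest $t\le1+16j\omega$ with $\Gamma([t_{j-1},t])\le1$.

We have $\Gamma\le1$ on $(-\infty,-1]$ and on every interval of length $16\omega$. Hence $t_1\ge-1$, and the points are at least $16\omega$ apart.

The last interval also has $\Gamma\le1$. This is immediate if $t_{\Phi-1}\ge1$. Otherwise each earlier interval has $\Gamma=1$ by continuity, and (4.1) applies.

**Step 2.** Use the trial runs for a Fibonacci search on these points, ending at $t_j$. Make the nominal run at $t_j+3\omega$. If its loss is smaller than that measured at $t_j$, put $J=[t_j,t_{j+1}]$. Otherwise put $J=[t_{j-1},t_j]$.

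**Step 3.** Replace each $\pi_i$ by $\pi_i\psi_i(J)$. The new total is $\Gamma(J)\le1$.

### 4.2. The stability threshold

**Theorem 1.** *Let $m=1$ and $r\ge1$, assume C.0–C.2, and use envelope (3.3). If*

$$a^2<\frac{8\log f_{r+2}}{p}, \tag{4.2}$$

*the controller above stabilizes, and $\limsup|x_k|\le(b+18W)/(1-\rho)$. If R.1 holds and (4.2) fails, no deterministic controller with $r$ resets stabilizes.*

**Proof.** *Sufficiency.* Disturbances move each input by at most $\omega$, so they preserve the order of the points used. By unimodality, $y_k^*$ lies within $4\omega$ of $J$. Thus $\psi_i(J)\ge1$ for every accurate candidate.

Define $\delta_k=(|x_{k+1}|-\rho|x_k|-b-18W)_+/F_k$. The nominal loss exceeds the loss measured at $t_j$ by at most $5\omega$. The latter is no larger than the loss measured at any finite endpoint $t$ of $J$. By C.2,
$$|x_{k+1}|\le\rho|x_k|+b+6W+F_k|t-y_k^*|.$$
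In particular, the $\delta_k$ are uniformly bounded.

If $\delta_k>0$, then $y_k^*$ is at distance at least $\delta_k+12\omega$ from both endpoints, and so lies inside $J$. An accurate candidate with $4\epsilon_i\le\delta_k$ is therefore at depth at least $3(\epsilon_i+4\omega)$ in $J$. Its score is multiplied by $\Phi$.

That score never decreases and never exceeds 1. Hence, for every $j$,
$$\#\{k:\delta_k\ge2^{2-j}\}\le\frac{\log\big(Cj(j+1)2^{jp}\big)}{\log\Phi}.$$
The counting hypothesis of Lemma 2(i) follows for every $c<(\log\Phi)/p$. This proves the first assertion.

*Necessity.* We first describe how to answer the $r+1$ measurements of one step. Let $S$ be a compact set of possible minimizers, with Lebesgue measure $\sigma>0$, and let $\gamma>0$.

Call the best point so far the *incumbent*. The *bracket* is the interval between its measured neighbors, or $\pm\infty$ where there is none. Suppose the parts of $S$ in the bracket on the two sides of the incumbent have measures $A$ and $B$, and $j$ measurements remain. Put
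$$U_j(A,B)=\max\left\{\frac{A+B}{f_{j+2}},\ \frac{\max(A,B)}{f_{j+1}}\right\}.$$
After the first measurement, $U_r\ge\sigma/\Phi$.

A new point in the bracket splits this part of $S$ into three. Let $P$ be the measure beyond the incumbent, $Q$ the measure between the two points, and $R$ the measure beyond the new point. Let
$$U=\max\{U_{j-1}(P,Q),\,U_{j-1}(Q,R)\}.$$
Then $P\le Uf_j$ and $Q+R\le Uf_{j+1}$, so $U_j(P,Q+R)\le U$.

Declare the new point better exactly when $R>P+\gamma$. Since $U_{j-1}$ is symmetric, monotone and 1-Lipschitz in each argument, the new potential is at least $U-\gamma$. Points outside the bracket are declared worse, and repeated points keep their values. Neither lowers the potential. So the final bracket holds measure at least $\sigma/\Phi-r\gamma$ of $S$.

The numerical answers are taken in $(\gamma/2,\gamma)$. We keep their linear interpolant strictly unimodal, with slopes less than 1 in size:

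- A worse point receives the interpolated value. If it lies beyond all measured points, it receives slightly more than its neighbor.
- A better point receives slightly less than the incumbent. Its other neighbor is more than $\gamma$ away, so the slope bound persists.

Let $S'$ consist of the points of $S$ in the final bracket at distance at least $\gamma$ from all measured points. For any $y\in S'$, interpolate the answers together with $(y,0)$, and extend with slopes $-1$ and $+1$. This gives a loss admissible in (3.4).

The set $S'$ is compact and has measure at least $\sigma/\Phi-(3r+2)\gamma$. At time $k$, choose
$$\gamma=\frac{\sigma}{\Phi(3r+2)(k+2)^2},$$
so that this measure is at least $(1-(k+2)^{-2})\,\sigma/\Phi$.

Now take a closed box in the image in R.1, and let $z_k$ cycle through $z^1,\dots,z^p$. At each step apply the construction to the corresponding coordinate. Since $\prod_k(1-(k+2)^{-2})=1/2$, the set used at time $k$ has measure at least $c_0\Phi^{-k/p}$.

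The sets for each coordinate are compact and nested, so one $\theta^*$ is consistent with all the answers. For the resulting plant,

$$|x_{k+1}|\ge c_0(k+2)^{-2}\,\Phi^{-k/p}F_k, \tag{4.3}$$

where $c_0$ does not depend on $x_0$. Lemma 2(ii) completes the proof. ∎

Under R.1, the threshold depends on the architecture only through the number of weights. Sufficiency requires neither convexity in $\theta$ nor a good initial estimate.

## 5. Several Inputs and Random Perturbations

### 5.1. Preliminaries

Fix a small tolerance $\tau$. Call a step *idle* if $\omega>\tau^3$, and apply $u_k=0$ at such steps. Any other step is a *mistake* if
$$|x_{k+1}|>\rho|x_k|+b+5\tau F_k.$$
At a mistake, every point within $5\tau$ of $y_k^*$ has smaller loss than the nominal run.

**Lemma 3.** *Suppose that for each small $\tau$ there is a procedure, with normalized nominal inputs in $[-3,3]^m$, that makes at most $Kp\,\tau^{-n}\log(1/\tau)$ mistakes on every plant from every initial state. If the procedure is randomized, this need only hold with probability at least $1/2$. Then a controller of the same type stabilizes under (3.2) when $\alpha n<1$, and under (3.3) when $n=0$ and $2Kpa^2<1$.*

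**Proof.** Choose a large $X\ge|x_0|^2$ and set $\tau=(1-\rho)/(10g(X))$. While $|x_k|\le X$, consider the quantity $\max(|x_k|,\sqrt X)$.

An idle step does not increase it, because $F_k<W\tau^{-3}=X^{o(1)}$. Nor does any other step without a mistake, because then $|x_{k+1}|\le\frac{1+\rho}2\langle x_k\rangle+b$. A mistake multiplies it by at most $Cg(X)$. For large $X$, the hypotheses give
$$Kp\,\tau^{-n}\log(1/\tau)\,\log(Cg(X))\le\tfrac12\log X,$$
so the state never exceeds $X$.

In the randomized case, restart with a new $X$ whenever the state exceeds the old one. Each stage is the last with conditional probability at least $1/2$. ∎

### 5.2. Deterministic controllers

**Theorem 2.** *Assume C.0–C.2.*

*(a) Let $r<m$ and use (3.2). A deterministic controller stabilizes if $\alpha<1/(m-r)$. Under R.2, none does if $\alpha>1/(m-r)$.*

*(b) Let $r\ge m$. A deterministic controller stabilizes under (3.2) for every $\alpha$, and under (3.3) if $a^2<c_m/p$. Here $c_m>0$ depends only on $m$.*

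**Proof.** *Sufficiency.* Put $q=\min(r,m)$ and start with a $\tau$-net. At each step that is not idle, choose a $q$-dimensional flat parallel to the first $q$ axes and meeting the unit ball. By the pigeonhole principle, it can be chosen within $\tau$ of a fraction $c_0\tau^{m-q}$ of the surviving predictions.

Project these predictions onto the flat, and surround each by a $\tau$-ball in the flat. Apply Lemma 1 to the average of the uniform laws on these balls. Run the plant at the vertices $v_0,\dots,v_q$ of the resulting simplex, the last run being nominal. If $q=0$, the flat is one point and serves as its own corner.

After a mistake, let $v_i$ have the largest measured loss. Discard every candidate whose ball meets the $i$th corner. This removes a fraction at least $c_0\tau^{m-q}$ of the survivors.

We check that an accurate candidate is never removed. A removed prediction is within $2\tau$ of some $y=\sum\beta_jv_j$ in the corner. Since the simplex contains a ball of radius $c_0\tau$, we have $\sum|\beta_j|\le C/\tau$. Let $\tilde v_j$ be the disturbed inputs and put $\tilde y=\sum\beta_j\tilde v_j$. Then $|\tilde y-y|\le C\omega/\tau\le\tau$.

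The point $\tilde v_i$ is a convex combination of $\tilde y$ and the other $\tilde v_j$, with positive weight on $\tilde y$. Its loss is the largest among the $\tilde v_j$, so strict quasiconvexity gives $\ell_k(\tilde y)\ge\ell_k(\tilde v_i)$. Hence $|\tilde y-y_k^*|>5\tau$, and the removed prediction is more than $2\tau$ from $y_k^*$.

There are therefore at most $Kp\,\tau^{-(m-q)}\log(1/\tau)$ mistakes for small $\tau$, with $K$ depending only on $m$. Apply Lemma 3.

*Necessity in (a).* Fix $z_k=z$ as in R.2. Put $\gamma_k=(k+s)^{-\alpha'}$, where $1/(m-r)<\alpha'<\alpha$. At time $k$, answer every input $v$ with the loss $(\gamma_k/3)\sqrt{1+|v|^2}$.

The inputs of that step span a flat $A_k$ of dimension at most $r$. Its $\gamma_k$-neighborhood has volume at most $C\gamma_k^{m-r}$ within the unit ball. For large $s$, therefore, some $y^*\in N(\Theta,z)$ avoids all these neighborhoods.

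Choose an affine function $h_k$ that is 0 on $A_k$, is 1 at $y^*$, and has $|\nabla h_k|\le1/\gamma_k$. Define

$$\ell_k(v)=\frac{\gamma_k}3\,\big|(v,1)-h_k(v)\,(y^*,1)\big|. \tag{5.1}$$

This is the Euclidean norm of an affine map whose only zero is $y^*$, so it is strictly quasiconvex. It is 1-Lipschitz, and it reproduces the answers on $A_k$. Since $|x_{k+1}|\ge\gamma_kF_k/3$, Lemma 2(iii) applies. ∎

### 5.3. Randomized controllers

**Theorem 3.** *Assume C.0–C.2, and in (b)–(d) assume R.2.*

*(a) Suppose all runs at one time share their disturbance. For every $m$, a randomized controller with two resets stabilizes under (3.2) for every $\alpha$, and under (3.3) if $a^2<c'_m/p$. Here $c'_m>0$ depends only on $m$.*

*(b) With no resets, no randomized controller stabilizes under (3.2) if $\alpha>1/m$.*

*(c) With one reset and $m\ge2$, none stabilizes under (3.2) if $\alpha>16$.*

*(d) With $r$ resets, none stabilizes under (3.3) if $a\ge6\sqrt{r+1}$, or under $F(x)=\langle x\rangle^\beta$ if $\beta>1$.*

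**Proof of (a).** Give the candidates of a $\tau$-net equal scores $\pi_i$. At a step that is not idle, let $\nu_i$ be uniform on the $\tau$-ball around prediction $i$, and put $\nu=\sum\pi_i\nu_i/\sum\pi_i$. Take the apex $o$ and the $M$ cells of Subsection 2.2, at a fixed depth for which $\eta V\le2^{-m-1}$.

Draw $v$ uniformly from the $\tau$-ball around $o$. Independently, draw a uniform cell $Q$ and two independent uniform vertices $y,y'$ of $Q$. Make the trial runs at
$$v+h_k(y-o)\quad\text{and}\quad v+h_k(y'-o),$$
and the nominal run at $v$. The sizes $h_k>0$ are fixed below.

Let $I$ and $I'$ indicate that the respective trial losses are at least the nominal loss. Put $S=VI(1-I')-I$. After a mistake, update
$$\pi_i\leftarrow\pi_i\,\big(1+\zeta M\nu_i(Q)S\big),\qquad\zeta=2^{-m-2}(MV)^{-2}.$$
Scores stay positive. Since $\nu(Q)=1/M$, their total is multiplied by $1+\zeta S$.

Let $\ell$ be the current loss, shifted by the shared disturbance. Call $v$ *irregular* if both values $\ell(v\pm h_k(y-o))$ are at least $\ell(v)$ for some cell vertex $y\ne o$.

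For a given $y$, two such points on a line parallel to $y-o$ are at most $h_k|y-o|$ apart. Otherwise strict quasiconvexity would make each worse than the other. So $v$ is irregular with probability at most $Ch_k/\tau$. Choose the $h_k$ so that these bounds sum to at most $1/4$.

Condition on a regular $v$ that produces a mistake. This event does not involve $Q$, $y$ or $y'$. The open convex set $\{\ell<\ell(v)\}$ contains the $4\tau$-ball around $y_k^*$. It lies in some half-space $\{v':n\cdot(v'-v)<0\}$ with $n\ne0$. By regularity, $I=1$ exactly when $y$ belongs to
$$H=\{y:n\cdot(y-o)\ge0\},$$
and likewise for $I'$. If a fraction $f$ of the vertices of $Q$ lie in $H$, then
$$E(S\mid Q)=f\,\big(V(1-f)-1\big).$$
This is $-1$ when $f=1$ and $0$ when $f=0$. Otherwise it lies in $[0,V-1]$.

All cells with $0<f<1$ are crossed by one slight translate of $\partial H$, so they form a fraction at most $\eta$. Also $\nu(H)\ge2^{-m}$. Hence
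$$ES\le-(2^{-m}-\eta)+\eta(V-1)\le-2^{-m-1}.$$

Now let $i$ be accurate. Its ball, translated by $v-o$, lies within $3\tau$ of $y_k^*$. The ball is therefore disjoint from $H$, and every cell meeting it has $f<1$. Thus $E[\nu_i(Q)S]\ge0$.

Use $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$. The conditional mean increase of $\log(\pi_i/\sum_j\pi_j)$ is then at least
$$\zeta2^{-m-1}-(\zeta MV)^2=\zeta2^{-m-2}.$$
This logarithm starts at $-\log(C\tau^{-p})$ or higher, and it is never positive. So the expected number of mistakes before the first irregular step is at most $2^{m+2}\zeta^{-1}\log(C\tau^{-p})$. Markov's inequality gives the hypothesis of Lemma 3 with $n=0$. ∎

For the remaining parts, fix $z_k=z$ as in R.2. After a translation and a change of scale, which multiply losses by a constant, we may suppose that $N(\Theta,z)$ contains the unit ball. We draw a plant at random and prove divergence with positive probability. Fubini's theorem then supplies a fixed plant.

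In (b) and (c), we compare the real run with a fictitious run whose answers do not depend on $y^*$. Given $y^*$ and the past, consider the total variation distance between their laws at step $k$. If its mean under the fictitious run is at most $\epsilon_k$, the runs can be coupled to agree forever with probability at least $1-\sum\epsilon_k$. We again put $\gamma_k=(k+s)^{-\alpha'}$, with $s$ large and $\alpha'$ slightly below $\alpha$.

**Proof of (b).** Draw $y^*$ uniformly from the unit ball, and draw independent $A_k$ uniformly from $[\gamma_k/4,\gamma_k/2]$. With $t=|v-y^*|$, let
$$\ell_k(v)=\min\left\{t,\ A_k+\frac{\gamma_k^{m+1}}2\cdot\frac t{1+t}\right\}.$$
This loss is admissible in (3.4). The fictitious answer is $A_k$.

When $t>\gamma_k$, the two laws differ by at most $2\gamma_k^m$. In the fictitious run, $t\le\gamma_k$ has probability at most $\gamma_k^m$. Since $\alpha'm>1$, we have $3\sum\gamma_k^m<1$ for large $s$. Apply Lemma 2(iii). ∎

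**Proof of (c).** We build a loss for which a comparison of two points inside a ball is almost a fair coin toss. A random offset and scale then hide everything except the comparison; compare Gravin, Sun and Tang (2023).

*The loss.* Draw $y^*=n$ uniformly from the unit sphere, once for all steps. At time $k$ put $\kappa=\sqrt{\gamma_k}$, which is small. Draw a fresh uniform unit vector $\xi\perp n$ and a fresh uniform radius $R\in[1+\kappa^2,\,1+\frac32\kappa^2]$. On the ball $|v|\le1+2\kappa^2$, define
$$T(v)=1+3\kappa^2-n\cdot v,\qquad H(v)=\frac{\xi\cdot v+\kappa(|v|^2-2)}{T(v)}.$$
Then $|H|\le2\kappa^{-2}$. Also $H$ is strictly quasiconvex, being a strictly convex function divided by a positive affine one.

Choose a bounded, Lipschitz, strictly increasing $\chi$, depending only on $\kappa$, with $\chi(0)<-2\kappa^{-2}$ and $\chi(\kappa^3)>2\kappa^{-2}+1$. Put $G(v)=\max\{H(v),\chi(|v|-R)\}$ on the ball, and $G(v)=\chi(|v|-R)$ outside it.

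The function $G$ is bounded and Lipschitz. It is strictly quasiconvex, because both branches are and the second exceeds $\sup H$ outside the ball. It equals $H$ for $|v|\le R$, and equals $\chi(|v|-R)$ for $|v|\ge R+\kappa^3$.

Let $G_0=-1/(8\kappa)$ and $K=\{G\le G_0\}$, a compact strictly convex set. It contains the $\kappa^2$-ball around $n$. Indeed, on that ball $|v|\le R$, $T\le4\kappa^2$, and the numerator of $H$ is at most $-\kappa/2$.

Draw $A$ uniformly from $[\kappa^2/2,\kappa^2]$ and $\log B$ uniformly from $[-2L,-L]$, where $L$ is very large in terms of $\kappa$. On $K$, let $\ell_k$ be $A$ times the gauge of $K$ centered at $n$. Off $K$, let $\ell_k=A+B(G-G_0)$. For large $L$ this loss is admissible in (3.4).

*The comparison.* For successive inputs $v,v'$, the fictitious answers are $A$ and $A+B\Delta$. If both inputs have norm at most $R$, then $\Delta=\pm|v'-v|$ with a fair sign. Otherwise $\Delta=\chi(|v'|-R)-\chi(|v|-R)$.

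Off $K$, the first real answer is $A$ plus a shift that tends uniformly to zero as $L\to\infty$. At arbitrarily small cost in total variation, we may therefore take the real answers off $K$ to be $A$ and $A+B(G(v')-G(v))$. With the past drawn from the fictitious run, $(v,v')$ is then independent of $(n,\xi,R,B)$.

Except with probability $O(\kappa^{1/8})$, the following hold:

- Neither input has norm in $(R,R+\kappa^3)$.
- Each input of norm at most $R$ has $T\ge\kappa^{1/4}$, and so lies outside $K$.
- If $v\ne v'$, the line through them is at least $\kappa^{1/4}$ from $(1+3\kappa^2)n$.

The last two use the fact that a slab of width $t$ has spherical measure $O(\sqrt t)$ when $m\ge2$.

Suppose $v\ne v'$ both have norm at most $R$. Put $\delta=v'-v$ and $\lambda=(1+3\kappa^2)n-v$, and let $Z=T(v)\delta-(n\cdot\delta)\lambda$. Then $Z\perp n$, and direct calculation gives
$$T(v)T(v')\,\big(H(v')-H(v)\big)=\xi\cdot Z+O(\kappa|\delta|).$$
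Since $|\lambda|\le3$,
$$|Z|\ge T(v)\operatorname{dist}(\delta,\operatorname{span}\lambda)\ge\kappa^{1/2}|\delta|/3.$$
Except with further probability $O(\kappa^{1/4})$, we have $|\xi\cdot Z|\ge\kappa^{1/4}|Z|$. Then $G(v')-G(v)$ has the sign of $\xi\cdot Z$, which is fair given $n$. Its size lies between $\kappa|\delta|$ and $|\delta|/\kappa$.

If both inputs lie outside the shell, or if they coincide, then $G(v')-G(v)=\Delta$. If exactly one lies outside, the two differences have the same sign, and both have size between 1 and $2\sup|\chi|$.

In every case, then, $G(v')-G(v)$ can be coupled to equal $\Delta$ times a positive factor, whose logarithm is bounded in terms of $\kappa$. The law of $B$ absorbs this factor at a cost that vanishes as $L\to\infty$.

We may thus take $\epsilon_k=O(\gamma_k^{1/16})$. For $\alpha'>16$ and large $s$, these sum to less than 1. The fictitious answers exceed $\gamma_k/4$, so Lemma 2(iii) applies. ∎

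**Proof of (d).** Let $\xi_1,\xi_2,\dots$ be fair signs and let $n$ be a fixed unit vector. Let $K_j$ be the ball with center $\sum_{i\le j}\xi_i4^{-i}n$ and radius $4^{-j}/2$, for $j\ge0$. These balls decrease to a point $y^*$.

Use the same loss $\ell$ at all times. It equals $4^{-j}/8$ on $\partial K_j$, and $\frac18+\operatorname{dist}(\cdot,K_0)$ outside $K_0$. Its intermediate sublevel sets are balls with linearly interpolated centers and radii. Hence it is strictly quasiconvex.

From level $j+1$ to level $j$, the radius grows by $\frac38\,4^{-j}$, the center moves by $\frac14\,4^{-j}$, and the loss rises by $\frac3{32}\,4^{-j}$. So $\ell$ is 1-Lipschitz.

Outside $K_j$, the loss exceeds $4^{-j}/8$ and depends only on $\xi_1,\dots,\xi_j$. At each measurement, reveal further signs until the input lies outside the last revealed ball. The two choices for the next ball are disjoint, so each new sign ends this process with probability at least $1/2$.

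Comparison with sums of geometric variables now gives a constant $C$ with the following property. With positive probability, the first $i$ measurements reveal at most $3i+C$ signs, for all $i$. On this event,
$$|x_{k+1}|\ge c_0\,4^{-3(r+1)k}F_k.$$
Since $24\log4<36$, Lemma 2(ii) applies. It also applies to $\langle x\rangle^\beta$, which dominates a constant multiple of every envelope (3.3). ∎

### 5.4. Two illustrations

*A slightly varying gain.* The scale (3.3) appears even for very simple plants. Consider $x_{k+1}=b_k(u_k-\theta F(x_k))$, with $|\theta|\le1$, arbitrary $b_k\in[1-\epsilon,1]$ for some $0<\epsilon<1$, and no resets.

Suppose $\theta$ is known to lie in an interval of half-length $R$. Using its midpoint gives $|x_{k+1}|\le RF_k$ and reduces the half-length to at most $\epsilon R/2$.

Conversely, any normalized input $v$ is at least $R$ from the farther endpoint $\theta'$. The response $(1-\epsilon)(v-\theta')F_k$ is consistent with all points of the interval within $\epsilon R$ of $\theta'$.

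By Lemma 2, a deterministic controller stabilizes this family under (3.3) exactly when $a^2<8\log(2/\epsilon)$. Thus an arbitrarily small variation in the gain brings the critical power down from 4 to 1.

*An unstable plant of linear growth.* Let $F(x)=A\langle x\rangle$, and assume C.0–C.2 and R.1. Let $\Omega_r(A)$ be the infimum, over deterministic controllers, of the worst overshoot $\sup_k\langle x_k\rangle/\langle x_0\rangle$. As $A\to\infty$,
$$\log\Omega_r(A)\sim\frac{p(\log A)^2}{2\log f_{r+2}}\quad(r\ge1),\qquad\log\Omega_0(A)\ge c_0A.$$

For the upper bound, maximize (3.5) over $n$ with $g=A$, and let $c$ increase to $(\log\Phi)/p$. For the matching lower bound, multiply (4.3) over $k<p\log A/\log\Phi$. For $r=0$, use (5.1) with $\gamma_k=9/A$ during the first $c_0A$ steps. A single reset therefore reduces the overshoot from at least exponential to quasipolynomial in $A$.

## 6. Concluding Remarks

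Under C.0–C.2, a parametrization of the control law alone is enough to stabilize plants of slightly superlinear growth. Under R.2, it is not enough for any power above one. Each reset removes one input dimension from a deterministic search. With shared disturbances, two random simultaneous perturbations reach the scale for which a deterministic controller needs $m$ resets.

The exact constant has been found only for deterministic control with one input. The borderline value of $\alpha$ in Theorem 2 is not settled, and the exponent 16 is crude. The controllers enumerate nets, so they establish what is possible and are not computationally efficient. Unbounded disturbances, and Theorem 3(a) with a separate disturbance in each run, are not covered.

## References

Bakhtiari, A., Jamieson, K., Lattimore, T. and Ratliff, L. (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

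Fox, J., Gromov, M., Lafforgue, V., Naor, A. and Pach, J. (2012). Overlap properties of geometric expanders. *J. Reine Angew. Math.* **671**.

Gravin, N., Sun, E. and Tang, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *Proc. FOCS*.

Guo, L. (1997). On critical stability of discrete-time adaptive nonlinear control. *IEEE Trans. Automat. Control* **42**.

Ho, D., Le, H., Doyle, J. and Yue, Y. (2021). Online robust control of nonlinear systems with large uncertainty. *Proc. AISTATS*.

Karasev, R., Kynčl, J., Paták, P., Patáková, Z. and Tancer, M. (2015). Bounds for Pach's selection theorem and for the minimum solid angle in a simplex. *Discrete Comput. Geom.* **54**.

Kiefer, J. (1953). Sequential minimax search for a maximum. *Proc. Amer. Math. Soc.* **4**.

Lehec, J. (2009). On the Yao–Yao partition theorem. *Arch. Math.* **92**.

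Li, C. and Guo, L. (2010). A new critical theorem for adaptive nonlinear stabilization. *Automatica* **46**.

Li, C. and Xie, L.-L. (2006). On robust stability of discrete-time adaptive nonlinear control. *Systems Control Lett.* **55**.

Liu, A., Paes Leme, R. and Schneider, J. (2021). Optimal contextual pricing and extensions. *Proc. SODA*.

Liu, Z. (2026a). Fundamental limits of adaptive stabilization with an unknown growth exponent. arXiv:2609.02740.

Liu, Z. (2026b). A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain. arXiv:2610.26665.

Nair, G. N. and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* **43**.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pach, J. (1998). A Tverberg-type result on multicolored simplices. *Comput. Geom.* **10**.

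Paes Leme, R., Podimata, C. and Schneider, J. (2022). Corruption-robust contextual search through density updates. *Proc. COLT*.

Safonov, M. G. and Tsao, T.-C. (1997). The unfalsified control concept and learning. *IEEE Trans. Automat. Control* **42**.

Spall, J. C. and Cristion, J. A. (1994). Nonlinear adaptive control using neural networks: estimation with a smoothed form of simultaneous perturbation gradient approximation. *Statist. Sinica* **4**.

Xie, L.-L. and Guo, L. (2000). How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Control* **45**.

Yao, A. C. and Yao, F. F. (1985). A general approach to $d$-dimensional geometric queries. *Proc. STOC*.
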